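\documentclass[a4paper,12pt]{article}

\usepackage[margin=3cm,footskip=1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\conj}[1]{\overline{#1}}
\newcommand{\mean}{\mathrm{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Existence of determinantal point processes\\ by Gaussian elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

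\begin{abstract}
\noindent
A continuous covariance function is the kernel of a determinantal point
process (DPP) exactly when its eigenvalues on every compact set are at most
one. The usual proofs pass through resolvents and a limiting argument, or
through the construction of projection processes. We give a shorter proof
which needs neither. Existence reduces to the non-negativity of certain
alternating series, one for each finite point configuration. A step of
Gaussian elimination removes a point from the configuration and can only
decrease the kernel. Hence only the empty configuration has to be checked,
and there the series is a product over the eigenvalues. The proof extends to
locally trace class kernels on locally compact spaces.
\end{abstract}

\section{Introduction}\label{sec:intro}

A determinantal point process (DPP) is specified by prescribing all its
moments in terms of a kernel. Before a kernel can serve as a model, one must
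therefore know that some point process has these moments. This paper gives an
elementary proof of the theorem which settles that question.

\subsection{Background and aim}\label{sec:aim}

The statistical theory of DPPs in \citet{LMR}, abbreviated LMR below, is
founded on their Theorem~2.3: a continuous complex covariance function $C$ on
$\real^d$ is the kernel of a DPP if and only if, on each compact set, no
eigenvalue of $C$ exceeds one. The result goes back to \citet{Macchi}, who
required the eigenvalues to be strictly less than one, and to
\citet{Soshnikov}. LMR deduce it from Theorem~4.5.5 in \citet{HKPV09}, which
is the same statement for a larger class of kernels. Our aims are
\begin{enumerate}
\item[(i)] to prove both directions of the theorem from first principles,
  with eigenvalues equal to one allowed;
\item[(ii)] to show that the proof also covers the larger class, so that its
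  brevity does not depend on continuity;
\item[(iii)] to recover with little extra work the mixture representation,
  the density, and the condition for existence of stationary models used in
  LMR.
\end{enumerate}

\subsection{Earlier proofs versus the present proof}\label{sec:vs}

The existing proofs are of three kinds.
\begin{itemize}
\item \citet{Macchi} and \citet{Soshnikov} obtain positivity from the
  operator $C(I-C)^{-1}$. Soshnikov uses the multiplicativity of Fredholm
  determinants and traces of exterior powers, and he reaches the eigenvalue
  one by a separate limiting argument.
\item \citet{Gottlieb} constructs a density operator on the fermion Fock
  space.
\item \citet{HKPV06} and \citet{Lyons} begin with DPPs whose kernel is a
  projection of finite rank. They then reach a general kernel by mixing or,
  respectively, by weak limits and dilation.
\end{itemize}
The simplest proof known to us is that of \citet[Theorem~22]{HKPV06}. There
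the moments of a projection process are found by integrating out variables in
a double sum over permutations and applying the Cauchy--Binet formula. The
eigenvalues are next replaced by Bernoulli variables, the Cauchy--Binet
formula is applied twice more, and the rank is sent to infinity. Necessity is
derived from this construction by thinning. Both that step and the passage
from compact sets to $\real^d$ rely on the further theorem that the moments
determine the distribution.

The present proof has three steps.
\begin{enumerate}
\item[(a)] The candidate for the probability that a compact set contains no
  points is $\prod_k(1-\lambda_k)$, where the $\lambda_k$ are the
  eigenvalues. The calculation which shows this also gives necessity.
\item[(b)] The candidate for the density of $n+1$ points is a non-negative
  multiple of the candidate for $n$ points, computed for a smaller kernel. By
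  (a) and induction, all candidates are non-negative.
\item[(c)] A binomial expansion shows that the candidates are normalized,
  have the right moments, and are consistent as the compact set grows.
\end{enumerate}
Thus the only integral to be evaluated is the one in (a). Projection
processes, mixtures, the Cauchy--Binet formula, resolvents, thinning and the
uniqueness theorem do not appear, and the eigenvalue one is not a special
case.

The individual identities are known. The formula in (a) is the classical
product formula for a Fredholm determinant, which we verify by the usual
device for proving Andr\'eief's identity, and its use for necessity is due to
\citet{Soshnikov}. Step (c) is the inclusion--exclusion construction of
\citet{AS}; see also \citet[Section~3]{KLS}, where, for a different family of
moments, each candidate is likewise factorized into a moment and a modified
alternating series. The smaller kernel in (b) is the Palm kernel of
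\citet[Theorem~6.5]{ST}, and \citet{Goldman} exploits that it is dominated by
$C$. The closest work is \citet[equation~(14)]{Nishigaki}, where the
factorization underlying (b) is used to compute densities of a given DPP; see
also \citet{CG}. Our contribution is the observation that this factorization
is available before the process is known to exist, and that it then proves
existence. We have not found this argument in the literature.

\subsection{Outline}

Section~\ref{sec:background} fixes the notation and states the theorem, and
Section~\ref{sec:proof} contains its complete proof (item (i) in
Section~\ref{sec:aim}). Section~\ref{sec:further} treats items (ii)--(iii),
and Section~\ref{sec:con} concludes. The results of
Section~\ref{sec:further}, none of which is needed for the theorem, are
verified in Appendices~\ref{app:general}--\ref{app:stat}.

\section{Definition and existence}\label{sec:background}

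\subsection{Definition}

Bold letters denote finite tuples of points in $\real^d$, and $(\bx,\by)$ is
the concatenation of $\bx$ and $\by$. The empty tuple $\emptyset$ is allowed,
and an integral over $A^0$ means evaluation at $\emptyset$. For a kernel
$C:\real^d\times\real^d\to\complex$ and $\bx=(x_1,\dots,x_n)$, put
\[
  \rho_C(\bx)=\det\big[C(x_i,x_j)\big]_{i,j=1}^n,\qquad \rho_C(\emptyset)=1.
\]
This function is symmetric in $x_1,\dots,x_n$ and vanishes when two of the
points coincide.

\begin{definition}
A random locally finite set $X\subset\real^d$ is a \emph{DPP with kernel $C$}
if, for all $n\ge1$ and all Borel functions $h:(\real^d)^n\to[0,\infty)$,
\begin{equation}\label{e:def}
  \mean\sum^{\neq}_{x_1,\dots,x_n\in X}h(x_1,\dots,x_n)
  =\int h(\bx)\rho_C(\bx)\dee\bx,
\end{equation}
the sum being over ordered tuples of distinct points.
\end{definition}

\subsection{Existence}

We keep the labels of LMR. The standing condition is
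\begin{quote}
(C1)\quad $C$ is continuous, Hermitian and non-negative definite.
\end{quote}
It implies Hadamard's inequality
\begin{equation}\label{e:hadamard}
  0\le\rho_C(\bx)\le C(x_1,x_1)\cdots C(x_n,x_n).
\end{equation}
For a compact set $S$, Mercer's theorem \citep[Section~98]{RN} provides
orthonormal functions $\phi_k\in L^2(S)$ and eigenvalues
$\lambda_k=\lambda_k^S\ge0$ with $\sum_k\lambda_k<\infty$ such that
\begin{equation}\label{e:mercer}
  C(x,y)=\sum_k\lambda_k\phi_k(x)\conj{\phi_k(y)},
\end{equation}
with absolute convergence, for all $x,y\in S$ outside a null subset of $S$.
The second condition is
\begin{quote}
(C2)\quad $\lambda_k^S\le1$ for every $k$ and every compact $S\subset\real^d$.
\end{quote}

\begin{theorem}[Theorem~2.3 in LMR]\label{thm:main}
Let $C$ satisfy (C1). A DPP with kernel $C$ exists if and only if (C2) holds.
\end{theorem}

For $h\in L^2(\real^d)$ with compact support, let
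\[
  Q_C(h)=\iint\conj{h(x)}\,C(x,y)\,h(y)\dee x\dee y.
\]
If $h$ vanishes outside $S$, then $Q_C(h)=\sum_k\lambda_k|\langle
h,\phi_k\rangle|^2$ by \eqref{e:mercer}. Hence (C2) is equivalent to
\begin{equation}\label{e:form}
  Q_C(h)\le\|h\|^2\quad\text{for all $h\in L^2(\real^d)$ with compact support.}
\end{equation}

Mercer's theorem is already needed to state (C2). Beyond it, and beyond basic
integration theory and matrix algebra, the proof uses only Kolmogorov's
extension theorem, in the following form \citep[Chapter~6]{Kallenberg}. Let
$P_1,P_2,\dots$ be probability measures on standard Borel spaces, and let
$P_r$ be the image of $P_{r+1}$ under a measurable map $\pi_r$. Then there
are random elements $X_r\sim P_r$ on one probability space with
$\pi_r(X_{r+1})=X_r$ almost surely for all $r$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

For a kernel $C$ satisfying (C1) and a bounded Borel set $A$, define
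\begin{equation}\label{e:J}
  J_C^A(\bx)=\sum_{m=0}^\infty\frac{(-1)^m}{m!}\int_{A^m}\rho_C(\bx,\by)\dee\by .
\end{equation}
The series converges absolutely by \eqref{e:hadamard}, and
$J_C^\emptyset=\rho_C$. Like $\rho_C$, the function $J_C^A$ is symmetric and
vanishes when two points coincide. It is the candidate for the Janossy
density, that is, the density for the points of the process in $A$ to be
precisely $x_1,\dots,x_n$.

\subsection{The empty configuration and necessity}

\begin{lemma}\label{lem:product}
Under (C1), for compact $S$ and $t\in\real$,
\begin{equation}\label{e:product}
  \sum_{m=0}^\infty\frac{(-t)^m}{m!}\int_{S^m}\rho_C(\by)\dee\by
  =\prod_k(1-t\lambda_k^S).
\end{equation}
\end{lemma}

\begin{proof}
Insert \eqref{e:mercer} into the determinant, with summation index $k_i$ in
row $i$. Take the factor $\phi_{k_i}(y_i)$ out of row $i$ and put it into
column $i$. This gives
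\begin{equation}\label{e:expand}
  \rho_C(y_1,\dots,y_m)=\sum_{k_1,\dots,k_m}\lambda_{k_1}\cdots\lambda_{k_m}
  \det\Big[\phi_{k_j}(y_j)\conj{\phi_{k_i}(y_j)}\Big]_{i,j=1}^m .
\end{equation}
We may integrate term by term, because each determinant has norm at most $m!$
in $L^1(S^m)$ and $\sum_k\lambda_k<\infty$. As column $j$ depends on $y_j$
alone, the integral of a determinant is the determinant of the integrated
entries, which is $\det[\delta_{k_ik_j}]$. This is one if $k_1,\dots,k_m$ are
distinct and zero otherwise. So
\[
  \frac1{m!}\int_{S^m}\rho_C(\by)\dee\by
  =\sum_{k_1<\dots<k_m}\lambda_{k_1}\cdots\lambda_{k_m},
\]
which is the coefficient of $(-t)^m$ in the product.
\end{proof}

\begin{proof}[Proof that (C2) is necessary]
Let $X$ be a DPP with kernel $C$, and let $N$ be its number of points in a
compact set $S$. By \eqref{e:def}, $\mean\binom Nm=\frac1{m!}\int_{S^m}\rho_C$.
The series \eqref{e:product} converges absolutely, so
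\begin{equation}\label{e:pgf}
  \mean\big[(1-t)^N\big]=\sum_{m=0}^\infty(-t)^m\,\mean\binom Nm
  =\prod_k(1-t\lambda_k^S).
\end{equation}
The left side is strictly positive for $0<t<1$. If some $\lambda_k^S>1$, the
right side would vanish at $t=1/\lambda_k^S$.
\end{proof}

\subsection{Elimination of a point}

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:positive}
Under (C1)--(C2), $J_C^S(\bx)\ge0$ for every compact $S$ and every tuple
$\bx$.
\end{lemma}

\begin{proof}
We use induction on the length of the tuple, for all kernels satisfying
(C1)--(C2) at once. By Lemma~\ref{lem:product},
$J_C^S(\emptyset)=\prod_k(1-\lambda_k^S)\ge0$.

Consider a tuple $(a,\bx)$ with $a\in\real^d$. If $C(a,a)=0$, then
$J_C^S(a,\bx)=0$ by \eqref{e:hadamard}. Otherwise put
\[
  C_a(x,y)=C(x,y)-\frac{C(x,a)C(a,y)}{C(a,a)} .
\]
Clearing the first column of the determinant with the pivot $C(a,a)$, we get
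\begin{equation}\label{e:pivot}
  \rho_C(a,\bz)=C(a,a)\,\rho_{C_a}(\bz)\quad\text{for every tuple $\bz$.}
\end{equation}
The kernel $C_a$ is continuous and Hermitian, and by \eqref{e:pivot} all its
principal minors are non-negative. So it satisfies (C1). It also satisfies
(C2), in the form \eqref{e:form}, since
\[
  Q_{C_a}(h)=Q_C(h)-\frac1{C(a,a)}\left|\int C(a,y)h(y)\dee y\right|^2\le Q_C(h).
\]
Inserting \eqref{e:pivot} into \eqref{e:J} and applying the induction
hypothesis to $C_a$, we conclude that
\[
  J_C^S(a,\bx)=C(a,a)\,J_{C_a}^S(\bx)\ge0.\qedhere
\]
\end{proof}

\subsection{Inclusion--exclusion and sufficiency}

The kernel is now fixed, and we drop it from the notation.

\begin{lemma}\label{lem:binomial}
Under (C1), for bounded Borel sets $A\subseteq B$,
\begin{equation}\label{e:binomial}
  \sum_{l=0}^\infty\frac1{l!}\int_{(B\setminus A)^l}J^B(\bx,\bz)\dee\bz=J^A(\bx).
\end{equation}
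\end{lemma}

\begin{proof}
In \eqref{e:J}, write
$(-1)^m\one_{A^m}(\by)=\prod_{i=1}^m\big(\one_{B\setminus A}(y_i)-\one_B(y_i)\big)$
and multiply out. By symmetry, the $\binom ml$ terms with $l$ factors
$\one_{B\setminus A}$ have the same integral. With $p=m-l$ we obtain
\[
  J^A(\bx)=\sum_{l,p\ge0}\frac{(-1)^p}{l!\,p!}
  \int_{(B\setminus A)^l}\int_{B^p}\rho(\bx,\bz,\by)\dee\by\dee\bz .
\]
The convergence is absolute by \eqref{e:hadamard}, and summing over $p$ first
gives \eqref{e:binomial}.
\end{proof}

\begin{proof}[Proof that (C2) is sufficient]
For compact $S$, Lemma~\ref{lem:positive} shows that
\begin{equation}\label{e:P}
  P_S(F)=\sum_{n=0}^\infty\frac1{n!}\int_{S^n}
  \one_F(\{x_1,\dots,x_n\})\,J^S(\bx)\dee\bx
\end{equation}
is a non-negative measure on the standard Borel space of finite subsets of
$S$. We apply \eqref{e:binomial} three times.
\begin{itemize}
\item \emph{Total mass.} Taking $A=\emptyset$, $B=S$ and $\bx=\emptyset$
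  shows that $P_S$ has mass $\rho(\emptyset)=1$.
\item \emph{Moments.} A set of $n+l$ points contains $(n+l)!/l!$ ordered
  $n$-tuples of distinct points. By symmetry, the left side of \eqref{e:def}
  under $P_S$ is therefore
  \[
    \int_{S^n}h(\bx)\sum_{l=0}^\infty\frac1{l!}\int_{S^l}J^S(\bx,\bz)\dee\bz\dee\bx
    =\int_{S^n}h(\bx)\rho(\bx)\dee\bx .
  \]
\item \emph{Consistency.} Let $T\supseteq S$ be compact, and split each
  integration in the definition of $P_T$ into $S$ and $T\setminus S$. By
  symmetry, the image of $P_T$ under intersection with $S$ is given by
  \eqref{e:P} with $\sum_l\frac1{l!}\int_{(T\setminus S)^l}J^T(\bx,\bz)\dee\bz$
  in place of $J^S(\bx)$. These two functions are equal, so the image is
  $P_S$.
\end{itemize}
Let $S_r$ be the closed ball of radius $r=1,2,\dots$ about the origin.
Kolmogorov's theorem gives random finite sets $X_r\sim P_{S_r}$ with
$X_{r+1}\cap S_r=X_r$. Their union $X$ satisfies $X\cap S_r=X_r$, so it is
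locally finite, and \eqref{e:def} follows by monotone convergence.
\end{proof}

Theorem~\ref{thm:main} is now proved.

\begin{remark}\label{rem:unique}
Uniqueness was not used, but it follows at once. The first equality in
\eqref{e:pgf} holds for any bounded Borel set $A$, and at $t=1$ it reads
$\prob(X\cap A=\emptyset)=J^A(\emptyset)$. These void probabilities determine
the distribution of a simple point process \citep[Appendix~B]{MW}. In
particular, $X\cap S\sim P_S$ for every DPP $X$ with kernel $C$.
\end{remark}

\section{General kernels, densities, and stationary models}\label{sec:further}

\subsection{General kernels}

Let $E$ be a locally compact second countable Hausdorff space with a Radon
measure $\mu$, which may have atoms. In place of (C1), consider
\begin{quote}
(C1$'$)\quad $C(x,y)=\langle v(x),v(y)\rangle$ for a Borel map $v:E\to\ell^2$
such that $\|v\|^2$ is locally $\mu$-integrable.
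\end{quote}
Every bounded, non-negative, locally trace class operator $K$ on $L^2(\mu)$
has such a kernel. Indeed, let the coordinates of $v$ be the images under
$K^{1/2}$ of an orthonormal basis. Then $\int_S\|v\|^2\dee\mu$ is the trace of
$K$ on $S$, and we set $v=0$ on the null set where $\|v\|=\infty$.
Appendix~\ref{app:general} checks that Section~\ref{sec:proof} applies in
this setting.

\begin{proposition}\label{prop:general}
Theorem~\ref{thm:main} holds with $\real^d$, Lebesgue measure and (C1)
replaced by $E$, $\mu$ and (C1$'$).
\end{proposition}

\subsection{Densities}

For simulation and likelihoods one needs the value of $J^S$, not just its
sign. Fix a compact set $S$. For a set $I$ of $n$ indices, let
\[
  p_I=\prod_{k\in I}\lambda_k\prod_{k\notin I}(1-\lambda_k),\qquad
  \Delta_I(\bx)=\big|\det[\phi_k(x_j)]_{k\in I,\,1\le j\le n}\big|^2 .
\]
The following is equivalent to Theorem~7 in \citet{HKPV06}.
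Appendix~\ref{app:density} obtains it by leaving $n$ variables unintegrated
in the proof of Lemma~\ref{lem:product}, and deduces Theorems~2.6 and~2.8 in
LMR.

\begin{proposition}\label{prop:density}
Under (C1) or (C1$'$), $J^S(\bx)=\sum_{|I|=n}p_I\Delta_I(\bx)$ for almost all
$\bx\in S^n$.
\end{proposition}

\subsection{Stationary models}

Let $\mathcal F$ be the unitary Fourier transform on $L^2(\real^d)$, given by
$\mathcal Fh(\omega)=\int h(x)\mathrm e^{-2\pi\mathrm i\omega\cdot x}\dee x$
for integrable $h$. The parametric models of LMR rest on the following form
of the theorem, cf.\ their Proposition~3.1. A proof is given in
Appendix~\ref{app:stat}.

\begin{proposition}\label{prop:stat}
Let $C(x,y)=C_0(x-y)$ satisfy (C1), with $C_0\in L^2(\real^d)$ and
$\varphi=\mathcal FC_0$. A DPP with kernel $C$ exists if and only if
$\varphi\le1$ almost everywhere.
\end{proposition}

\section{Concluding remarks}\label{sec:con}

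The kernel $C_a$ has a familiar statistical meaning: it is the covariance
function of the kriging error when a random field with covariance $C$ is
predicted from its value at $a$. Lemma~\ref{lem:positive} works because an
observation can only reduce the variance, so that (C2) is inherited by $C_a$.

Sufficiency used just two properties of the class of kernels satisfying
(C1)--(C2), apart from the bound \eqref{e:hadamard}: the class is closed under
elimination, and its members have non-negative Fredholm determinants. The
eigenfunctions entered only in verifying the second property. In return, the
proof does not by itself suggest a simulation algorithm, as the proof of
\citet{HKPV06} does. For that purpose one needs the additional calculation
behind Proposition~\ref{prop:density}.

\appendix
\section*{Appendices}

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}

Under (C1$'$), $\rho_C$ is a Gram determinant, so \eqref{e:hadamard} holds,
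and $C(x,x)$ is locally integrable. Continuity was otherwise needed only for
\eqref{e:mercer}, applied to $C$ and to the kernels derived from it by
elimination.

For compact $S$, the operator $Gw=\int_S\langle w,v(x)\rangle v(x)\dee\mu(x)$
on $\ell^2$ is non-negative with trace $\int_S\|v\|^2\dee\mu<\infty$. Let
$(e_k)$ be an orthonormal basis of eigenvectors, with eigenvalues
$\lambda_k$, and put $\psi_k(x)=\langle v(x),e_k\rangle$. Then
\[
  C(x,y)=\sum_k\psi_k(x)\conj{\psi_k(y)},\qquad
  \int_S\psi_k\conj{\psi_l}\dee\mu=\langle Ge_l,e_k\rangle=\lambda_k\delta_{kl}.
\]
If $\lambda_k=0$, then $\psi_k=0$ almost everywhere on $S$, and we discard
this index. For the others, put $\phi_k=\psi_k/\sqrt{\lambda_k}$. This gives
\eqref{e:mercer}.

The kernel $C_a$ again satisfies (C1$'$), with $v(x)$ replaced by its
projection onto the orthogonal complement of $v(a)$. Hence
Section~\ref{sec:proof} applies, if `bounded' is read as `relatively compact'
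and the balls $S_r$ are replaced by an increasing sequence of compact sets
whose interiors cover $E$. Atoms of $\mu$ cause no difficulty in \eqref{e:P},
since $J^S$ vanishes when two points coincide.

\section{Proof of Proposition~\ref{prop:density} and related remarks}
\label{app:density}

Fix $x_1,\dots,x_n\in S$ outside the null set in \eqref{e:mercer}, apply
\eqref{e:expand} to the tuple $(\bx,\by)$ of length $n+m$, and integrate over
$\by\in S^m$. To justify doing so term by term, let
$b_k=1+\sum_{j\le n}|\phi_k(x_j)|$. The determinants have norm at most
$(n+m)!\prod_ib_{k_i}^2$ in $L^1(S^m)$, and $\sum_k\lambda_kb_k^2<\infty$.

A determinant with a repeated index has two equal rows and vanishes. In any
other, integration turns each column $j>n$ into the $j$th unit vector. What
remains is the upper left $n\times n$ minor,
\[
  \phi_{k_1}(x_1)\cdots\phi_{k_n}(x_n)\,
  \det\big[\conj{\phi_{k_i}(x_j)}\big]_{i,j=1}^n ,
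\]
whose sum over the orderings of $I=\{k_1,\dots,k_n\}$ is $\Delta_I(\bx)$. The
set $L$ of the other indices has $m!$ orderings. Hence
\begin{equation}\label{e:partial}
  \frac1{m!}\int_{S^m}\rho_C(\bx,\by)\dee\by
  =\sum_{|I|=n}\Delta_I(\bx)\prod_{k\in I}\lambda_k
  \sum_{|L|=m,\ L\cap I=\emptyset}\ \prod_{k\in L}\lambda_k .
\end{equation}
Multiplying by $(-1)^m$ and summing over $m$ proves the proposition.

\begin{remark}
Assume (C2). For a finite set $I$, consider the kernel
$K_I(x,y)=\sum_{k\in I}\phi_k(x)\conj{\phi_k(y)}$ on $E=S$. By
Propositions~\ref{prop:general}--\ref{prop:density}, its DPP consists of
$|I|$ points with joint density $\Delta_I/|I|!$. Proposition~\ref{prop:density}
thus expresses $P_S$ as the mixture of these DPPs with weights $p_I$.
Moreover, $p_I$ is the probability that $\{k:B_k=1\}=I$ for independent
Bernoulli variables $B_k$ with means $\lambda_k$. This is Theorem~2.6 in LMR.
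\end{remark}

\begin{remark}
Assume that all $\lambda_k<1$, and let $\tilde C$ be given by
\eqref{e:mercer} with $\lambda_k/(1-\lambda_k)$ in place of $\lambda_k$.
Comparing Proposition~\ref{prop:density} with the case $m=0$ of
\eqref{e:partial} for $\tilde C$, we find
$J^S_C=\rho_{\tilde C}\prod_k(1-\lambda_k)$. The unit rate Poisson process on
$S$ is given by \eqref{e:P} with the constant $\mathrm e^{-|S|}$ in place of
$J^S$. With respect to it, $P_S$ therefore has density
$\mathrm e^{|S|}\rho_{\tilde C}\prod_k(1-\lambda_k)$. This is Macchi's
formula, Theorem~2.8 in LMR.
\end{remark}

\section{Proof of Proposition~\ref{prop:stat}}\label{app:stat}

By Bochner's theorem, $C_0$ is the inverse Fourier transform of a finite
non-negative measure. As $C_0\in L^2(\real^d)$, this measure has density
$\varphi$, so $\varphi$ is non-negative and integrable. For
$h\in L^2(\real^d)$ with compact support, the theorems of Fubini and
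Plancherel give
\[
  Q_C(h)=\int\varphi\,|\mathcal Fh|^2,\qquad \|h\|^2=\int|\mathcal Fh|^2 .
\]
Thus $\varphi\le1$ implies \eqref{e:form}. Conversely, assume \eqref{e:form},
let $A$ be a bounded Borel set, and put $h_r=\one_{S_r}\mathcal F^{-1}\one_A$,
where $S_r$ is the ball of radius $r$ about the origin. Then
$\mathcal Fh_r\to\one_A$ in $L^2(\real^d)$, and almost everywhere along a
subsequence. Fatou's lemma yields $\int_A\varphi\le\lim_r\|h_r\|^2=|A|$. Since
$A$ is arbitrary, $\varphi\le1$ almost everywhere. So (C2) is equivalent to
$\varphi\le1$ almost everywhere, and Theorem~\ref{thm:main} finishes the
proof.

\end{document}
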